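\documentclass[notitlepage,twocolumn,amsmath,amssymb,aps,prl]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{Control of active particles by arbitrary potentials: Reachable states and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How fast can active particles be driven from one state to another? Known answers concern special families of protocols, mostly for one particle in a harmonic trap. We allow all time-dependent one-body potentials, of unbounded strength. They act on $N$ overdamped particles in $d\ge2$ dimensions, with thermal noise, bounded activity, a power-law repulsive core and no torques. We prove that a joint distribution of positions and orientations can be approached arbitrarily well in a given time if and only if it can be produced by an observer who knows the initial positions, watches a noisy record of the self-propulsion for that time, and then places the particles at will. The minimal time is thus fixed by a filtering problem that contains neither the potential nor the interactions. For planar Active Brownian Particles this gives a speed limit valid for all potentials, and an explicit finite time to connect harmonic steady states of different stiffness, if the target activity is below the maximal one. Moreover, starting from independent uniform orientations, any $N$-particle steady state with admissible activity can be prepared within error $\epsilon$ in a time $O(\ln(N/\epsilon))$. For one Active Ornstein-Uhlenbeck Particle, the minimal time between harmonic steady states is found in closed form.
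\end{abstract}

\maketitle

\textit{Introduction --- } Self-propelled colloids and bacteria settle into steady states that have no equilibrium counterpart~\cite{bechinger}. These states differ from Boltzmann distributions in the way positions are correlated with orientations: a trapped swimmer found far from the center is likely to point outwards. Experiments can shape the confining potential and tune the propulsion speed, and it is natural to ask how quickly one state can be turned into another. For a passive overdamped particle, such swift state-to-state transformations (SST) can be made as short as one wishes if the forces are strong enough~\cite{martinez,review}. For an active particle there is a basic difficulty: the potential acts on the position, whereas the state also involves the orientation.

An exact SST for an active system was found by Baldovin, Gu\'ery-Odelin and Trizac~\cite{bgt}. They changed the activity of an Active Brownian Particle (ABP) in a harmonic trap, with equal initial and final stiffness, and minimized the duration within their ansatz. They listed as open problems the global optimum, changes of stiffness, three dimensions and interacting particles. Their protocols were later extended to run-and-tumble particles~\cite{frim}, and faster approximate ones were found by machine learning~\cite{casert}. Other treatments rely on slow driving~\cite{davis,manacorda}, weak activity~\cite{cheng}, or the closed moment equations of a harmonic trap~\cite{olsen}. To our knowledge, it has not been determined which states can be reached in a given time when the shape of the potential is free.

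In this Letter we answer that question, for transformations of arbitrarily high accuracy and with no bound on the forces. The only obstruction is informational. A potential cannot correlate the positions with the orientations any better than the trajectories reveal them, and we show that it can do exactly that well. Inferring the hidden self-propulsion from the trajectory has been used before to design feedback engines~\cite{cocconi}, in the spirit of the separation principle of stochastic control~\cite{wonham}. Our protocols use no feedback. They are fixed in advance, and the positions of the particles serve as the memory of the observer. Complete proofs are given in the Supplemental Material (SM).

\textit{Model --- } In the dimensionless units of Ref.~\cite{bgt}, the positions $X=(\vr_1,\dots,\vr_N)$ in $\R^d$, $d\ge2$, obey
\begin{equation}
\label{eq:model}
\begin{aligned}
d\vr_j={}&\Big[\lambda(t)\ve(\theta_j)-\nabla U(\vr_j,t)+\sum_{k\ne j}\vf(\vr_j-\vr_k)\Big]dt\\
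&+\sqrt2\,dW_j\,.
\end{aligned}
\end{equation}
The $W_j$ are standard Brownian motions, independent of each other, of the initial condition and of the orientations $\Theta=(\theta_1,\dots,\theta_N)$. Given their initial values, the $\theta_j$ evolve as independent copies of a Markov process, unaffected by the positions. This process has c\`adl\`ag paths in a Polish space, and $\ve$ is continuous. Run-and-tumble particles are included. By ABPs we mean the case $d=2$, $\ve=(\cos\theta,\sin\theta)$, $d\theta_j=\sqrt2\,dB_j$, with Brownian motions $B_j$. For Active Ornstein-Uhlenbeck Particles (AOUPs), $\ve(\theta)=\theta\in\R^d$ and $d\theta_j=-\theta_jdt+\sqrt2\,dB_j$.

The pair force $\vf$ is locally Lipschitz away from the origin and vanishes at infinity. It has a repulsive core,
\begin{equation}
\label{eq:core}
|\vr|^{n+1}\vf(\vr)-A\,\vr/|\vr|\to0\quad\text{as }\vr\to0\,,
\end{equation}
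for some $A,n>0$. Lennard-Jones and Weeks-Chandler-Andersen forces are of this type.

A \emph{protocol} consists of a deterministic measurable activity $0\le\lambda(t)\le\lambda_+$ and a deterministic potential $U$. The force $\nabla U$ is Borel, and it is locally bounded and locally Lipschitz in $\vr$, uniformly in $t$. Jumps in time are allowed. The solution is unique until two particles meet or one escapes to infinity; should this happen, we set $X=0$ by convention.

A \emph{state} is a joint law of $(X,\Theta)$ that is invariant under relabeling of the particles. In the initial state $P_i$ the positions are almost surely distinct. A state $P_f$ is \emph{reachable in time} $t_f>0$ if it is a weak limit of states produced by protocols at time $t_f$. In other words, all bounded continuous observables converge to their target values. The minimal time $t_f^{min}$ is the infimum of such $t_f$.

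\textit{Reachable states --- } Consider the displacements that free particles would undergo at maximal activity,
\begin{equation}
\label{eq:record}
Y_j(t)=\lambda_+\int_0^t\ve(\theta_j(s))\,ds+\sqrt2\,W_j(t)\,.
\end{equation}
We call $Z=(X(0),Y)$ the \emph{record}, where $Y$ denotes the $N$ paths on $[0,t_f]$. An observer who sees $Z$ may draw a configuration $X'$ from any probability kernel $K(Z,\cdot)$. Following the terminology of Blackwell's comparison of experiments~\cite{blackwell}, we call the resulting law of $(X',\Theta(t_f))$ a \emph{garbling} of the record. Our main result is the following.

\begin{theorem}
\label{th:main}
Under the above assumptions, the following are equivalent for a state $P_f$.

(a) $P_f$ is reachable in time $t_f$.

(b) $P_f$ is a garbling of the record up to time $t_f$.

(c) For every bounded continuous observable $\varphi$,
\begin{equation}
\label{eq:dual}
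\int\varphi\,dP_f\le\E\Big[\sup_x\E\big[\varphi(x,\Theta(t_f))\,\big|\,Z\big]\Big]\,.
\end{equation}
In (a) it suffices to take $\lambda(t)=\lambda_+$ and smooth, compactly supported potentials.
\end{theorem}

The right-hand side of Eq.~\eqref{eq:dual} involves only the nonlinear filter, i.e., the law of the orientations given the record. The reachable set is therefore convex, and it is the same for all pair forces in our class. The implication from (a) to (b) holds for any forces that depend on the present and past positions, as long as the dynamics has a unique strong solution. Thus many-body forces and real-time feedback on the positions do not enlarge the reachable set.

For ABPs, the convergence can be strengthened when $P_f$ is the steady state of a time-independent protocol. The transition probabilities of an elliptic diffusion are continuous in total variation with respect to the starting point. Holding the final protocol for an arbitrarily short extra time therefore gives convergence in total variation.

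\textit{Controlled protocols --- } The substance of Theorem~\ref{th:main} is that a fixed potential can imitate any observer. The construction alternates free flights with short, strong pulses. A pulse can carry finitely many disjoint convex regions to arbitrary distinct sites; this is where $d\ge2$ is used.

Suppose that the site occupied by each particle encodes what it has recorded so far, and that the sites are far apart. After a free flight, the displacement from the site reveals the next increment of $Y_j$. A pulse then moves the particle to a site that encodes the longer record. At the end, all sites are brought very close together and the particles are released for an instant. For a generic arrangement of the sites, the recoil of each particle identifies all the occupied ones. Each position now encodes the whole record, and a last pulse sends the particle where the observer would have put it.

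\textit{Minimal time --- } For ABPs, a convenient measure of what the rest of the system reveals about one orientation is the Fisher information
\begin{equation}
\label{eq:fisher}
J(P)=\sup_\varphi\frac{\left(\int\partial_{\theta_1}\varphi\,dP\right)^2}{\int\varphi^2\,dP}\,.
\end{equation}
Here $\varphi$ is bounded and Borel, with a bounded $\theta_1$-derivative that is continuous in $\theta_1$. For a smooth positive density, $J=\langle(\partial_{\theta_1}\ln P)^2\rangle$. We write $J_{i,f}=J(P_{i,f})$.

\begin{theorem}
\label{th:speed}
For any number of ABPs, if $J_i<\infty$ and $P_f$ is reachable in time $t_f$, then
\begin{equation}
\label{eq:riccati}
J_f\le\frac{\lambda_+}{2}\,\frac{2J_i+\lambda_+\tanh(\lambda_+t_f)}{\lambda_++2J_i\tanh(\lambda_+t_f)}\,.
\end{equation}
In particular, if $J_i\le J_f<\lambda_+/2$,
\begin{equation}
\label{eq:lower}
t_f^{min}\ge\frac1{\lambda_+}\left[\artanh\frac{2J_f}{\lambda_+}-\artanh\frac{2J_i}{\lambda_+}\right].
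\end{equation}
\end{theorem}

No strength of the confinement can overcome this speed limit. Let us apply it to the steady state $P_{\kappa,\lambda}$ of one ABP with activity $\lambda$ in the trap $U=\kappa r^2/2$~\cite{malakar}. For this state we show in the SM that
\begin{equation}
\label{eq:Jbounds}
\frac{\kappa(\kappa+2)\lambda^2}{(\kappa+1)[(\kappa+1)(\kappa+2)+\lambda^2]}\le J\le\frac{\lambda^2}{\kappa+1}\,.
\end{equation}

Upper bounds on $t_f^{min}$ come from explicit garblings. The state $P_{\kappa,\lambda}$ remembers the infinite past of the orientation, while the record is finite. However, the observer can rotate the recorded increments by a random angle of its own. This mimics a faster rotational diffusion, and it allows an infinite past to be compressed into a finite time.

\begin{theorem}
\label{th:harmonic}
Consider one ABP with uniformly distributed initial orientation. Let $\kappa_f>0$, $0<\lambda_f<\lambda_+$ and $q=\lambda_+^2/\lambda_f^2$. Then $P_{\kappa_f,\lambda_f}$ is reachable in every time $t_f\ge t^\star$, where
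\begin{equation}
\label{eq:upper}
\kappa_f\,t^\star=\begin{cases}2/q\,,&q\ge2\,,\\[2pt]1-\frac12\ln(q-1)\,,&1<q\le2\,.\end{cases}
\end{equation}
Moreover, for the transformation $P_{\kappa,\lambda_i}\to P_{\kappa,\lambda_f}$ with $\lambda_i,\lambda_f\in[0,\lambda_+]$, one has $t_f^{min}=0$ if and only if $\lambda_f\le\lambda_i$.
\end{theorem}

The first statement connects steady states of different stiffness in finite time. The second shows that the asymmetry between raising and lowering the activity, noticed in Ref.~\cite{frim} within an ansatz for run-and-tumble particles, holds for ABPs under all potentials.

The two bounds agree for stiff traps. From a passive state ($J_i=0$), with $q\ge2$, Eqs.~\eqref{eq:lower}--\eqref{eq:upper} give
\begin{equation}
t_f^{min}\sim\frac{2}{\kappa_f}\left(\frac{\lambda_f}{\lambda_+}\right)^2\quad\text{for }\kappa_f\gg\max(1,\lambda_f)\,.
\end{equation}
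For the example of Ref.~\cite{bgt}, namely $\kappa=4$, $\lambda_i=2.5$, $\lambda_f=5$ and $\lambda_+=11$, they give $0.017\le t_f^{min}\le0.104$. For comparison, with harmonic traps restricted to $1\le\kappa\le7$, the exact protocol of Ref.~\cite{bgt} takes about $0.44$, and the approximate one of Ref.~\cite{casert} takes $0.16$.

Interacting systems may relax very slowly, because of nucleation, coarsening or jamming. The filter, instead, forgets its past at a rate that is unrelated to these phenomena.

\begin{theorem}
\label{th:many}
There is $c>0$, depending only on $\lambda_+$, with the following property. Let $P_f$ be a steady state of $N$ ABPs under any time-independent protocol, and let the orientations be independent and uniform under $P_i$. Then some state reachable in time $t_f$ lies within total variation distance $Ne^{-c\lfloor t_f\rfloor}$ of $P_f$.
\end{theorem}

A time $1+c^{-1}\ln(N/\epsilon)$ is thus enough to prepare the full $N$-body distribution within error $\epsilon$, whatever the density and the final confinement.

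Finally, for one AOUP the filter is linear and the problem can be solved completely. In a harmonic steady state, the variance of each component of $\theta$ given $\vr$ is
\begin{equation}
\label{eq:v}
v=1-\frac{\kappa\lambda^2}{(\kappa+1)(\kappa+1+\lambda^2)}\,.
\end{equation}
Let $\omega=(1+\lambda_+^2)^{1/2}$, $v_+=2/(\omega+1)$ and $v_-=-2/(\omega-1)$. For $\lambda\le\lambda_+$ one has $v\ge v_+$, with equality only at $(\kappa,\lambda)=(\omega,\lambda_+)$.

\begin{theorem}
\label{th:aoup}
Consider two harmonic steady states of one AOUP, with activities at most $\lambda_+$. If $v_f\ge v_i$, then $t_f^{min}=0$. Otherwise
\begin{equation}
\label{eq:aoup}
t_f^{min}=\frac1{2\omega}\ln\frac{(v_i-v_+)(v_f-v_-)}{(v_f-v_+)(v_i-v_-)}\,.
\end{equation}
\end{theorem}

In particular, the steady state $(\omega,\lambda_+)$ cannot be reached in finite time from any other one in this family, whatever the potential.

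\textit{Conclusions --- } We have characterized the states of torque-free active particles that a one-body potential can approach in a given time. The minimal time is the time an ideal observer needs to learn enough about the orientations. This holds for any number of particles with a repulsive core, in any dimension $d\ge2$, and for any autonomous Markovian self-propulsion.

Our lower bounds apply to every protocol, including those with bounded forces. The constructions, on the other hand, are limits: the strength, range and spatial resolution of the potentials grow with the required accuracy. We have not shown that a single protocol attains the target exactly, and we have not estimated the work spent. The optimal trade-off between duration and a bounded force is a natural next problem. It also remains open whether the logarithm in Theorem~\ref{th:many} can be removed when the target activity is below $\lambda_+$. Aligning torques lie outside our setting, since they let the positions act back on the orientations.

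\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\textbf{Structure of the Supplemental Material:} Theorem~\ref{th:main} is proved in the first three sections. Section~\ref{sec:nec} shows that (a) implies (b) and that (b) is equivalent to (c). Section~\ref{sec:finite} reduces a garbling to a finite table, and Section~\ref{sec:build} builds a potential that implements the table. Theorems~\ref{th:speed}--\ref{th:aoup} are proved in Sections~\ref{sec:speed}--\ref{sec:aoup}. We write $\Theta_f=\Theta(t_f)$ throughout.

\section{Garblings and the necessary condition}
\label{sec:nec}

We use the following fact twice.

\medskip
\noindent(F) \emph{Suppose that $(Z,X_m)\to(Z,X')$ in law, the law of $Z$ being fixed. Then $\E[u(X_m)H(Z)]\to\E[u(X')H(Z)]$ for all bounded continuous $u$ and all bounded Borel $H$.}
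\medskip

\noindent It follows by approximating $H$ in $L^1$ by bounded continuous functions.

The set of garblings is convex, since kernels can be mixed. It is also weakly closed. Indeed, let $X_m$ be conditionally independent of $\Theta_f$ given $Z$, and let $(X_m,\Theta_f)$ converge in law. By tightness, $(Z,\Theta_f,X_m)$ converges along a subsequence to some $(Z,\Theta_f,X')$. For bounded continuous $u,h,g$, and with $\hat g(Z)=\E[g(\Theta_f)|Z]$, we have
\begin{equation}
\E[u(X_m)h(Z)g(\Theta_f)]=\E[u(X_m)h(Z)\hat g(Z)]\,.
\end{equation}
By (F), this identity passes to the limit. Hence $X'$ is conditionally independent of $\Theta_f$ given $Z$, and the limit is a garbling.

The supremum of $\int\varphi\,dP$ over all garblings is the right-hand side of Eq.~\eqref{eq:dual}. It is clearly not larger. It is approached by choosing, for each $Z$, the first almost optimal $x$ in a countable dense set. By the Hahn-Banach theorem, a weakly closed convex set is the intersection of the closed half-spaces that contain it. Thus (b) and (c) are equivalent.

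Now fix a protocol, and let $Y^\lambda_j(t)=\int_0^t\lambda(s)\ve(\theta_j(s))\,ds+\sqrt2\,W_j(t)$. Equation~\eqref{eq:model} is an integral equation for $X$, driven additively by $Y^\lambda$. Therefore $X(t_f)=\Phi(X(0),Y^\lambda)$ for a Borel map $\Phi$. With new independent Brownian motions $W_j'$, set
\begin{equation}
\widetilde Y_j(t)=\int_0^t\frac{\lambda(s)}{\lambda_+}\,dY_j(s)+\sqrt2\int_0^t\sqrt{1-\frac{\lambda(s)^2}{\lambda_+^2}}\,dW'_j(s)\,.
\end{equation}
Then $(X(0),\Theta(\cdot),\widetilde Y)$ has the same law as $(X(0),\Theta(\cdot),Y^\lambda)$. The state at time $t_f$ is thus the garbling given by $X'=\Phi(X(0),\widetilde Y)$. Since garblings form a closed set, (a) implies (b). Nothing was used about the forces except the existence of $\Phi$.

\section{Reduction to finite records}
\label{sec:finite}

A \emph{finite record} is specified by times $0=t_0<t_1<\dots<t_M<t_f$ and by a finite family $\mathcal Q$ of pairwise disjoint closed cubes in $\R^d$. Let $\Omega_0$ be the event that the initial positions lie in $N$ different cubes of $\mathcal Q$, and that every increment $Y_j(t_m)-Y_j(t_{m-1})$ lies in a cube of $\mathcal Q$. On $\Omega_0$, the \emph{label} $R_j\in\mathcal A=\mathcal Q^{M+1}$ of particle $j$ lists the cubes containing its initial position and its $M$ increments. The $N$ labels are distinct. We denote by $\mathcal R$ the unordered set $\{R_1,\dots,R_N\}$.

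\begin{lemma}
\label{lem:finite}
Let the state $P_f$ be a garbling. Then there is a sequence of finite records with $\Pr(\Omega_0)\to1$, and of functions $\psi$ with values in $\R^d$, such that the law of $\big((\psi(R_j,\mathcal R))_{j\le N},\Theta_f\big)$ converges weakly to $P_f$. The positions may be defined arbitrarily outside $\Omega_0$.
\end{lemma}

\textit{Proof.} Both $P_f$ and the law of $(Z,\Theta_f)$ are invariant under relabeling. Averaging over permutations, we may therefore assume that the kernel $K$ is equivariant.

We first remove the randomness of $K$, by a purification argument of the type used in Ref.~\cite{dww}. Let $D$ be the set of records whose initial positions are in increasing lexicographic order. Its $N!$ permuted copies partition the space of records, up to a null set. Partition $D$ and $\R^{Nd}$ into countably many Borel sets $D_k$ and $E_l$ of diameter less than $\delta$, and choose $x_l\in E_l$. Because of the thermal noise, the law of $Z$ has no atoms. We can thus split $D_k$ into pieces $D_{kl}$ with
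\begin{equation}
\Pr(Z\in D_{kl})=\Pr(Z\in D_k,\ X'\in E_l)\,.
\end{equation}
Set $\Psi_\delta=x_l$ on $D_{kl}$, and extend $\Psi_\delta$ by equivariance. As $\delta\to0$, $(Z,\Psi_\delta(Z))\to(Z,X')$ in law. By (F) with $H=\hat g$, the law of $(\Psi_\delta(Z),\Theta_f)$ tends to $P_f$. After a truncation, it is enough to treat $X'=\Psi(Z)$ with $\Psi$ bounded and equivariant.

By martingale convergence, $\Psi$ is approximated in $L^1$ by its conditional expectation given $X(0)$ and the increments of $Y$ on a fine dyadic time grid in $[0,t_f)$. Fix such a grid. Apply martingale convergence again, conditioning on the dyadic cubes of $\R^d$ that contain these finitely many vectors. We shift the dyadic grid so that all faces have probability zero. Both conditional expectations preserve equivariance.

For a fine enough grid, the initial positions lie in different cubes with probability close to one. Keep finitely many cubes and shrink them slightly to obtain $\mathcal Q$, with $\Pr(\Omega_0)$ still close to one. Finally, the $j$th component of an equivariant function of $N$ distinct labels depends only on $R_j$ and $\mathcal R$. \hfill$\square$

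\section{Construction of the potential}
\label{sec:build}

We fix a finite record and a function $\psi$, and we set $\lambda(t)=\lambda_+$. We shall build a potential such that, on $\Omega_0$ and with probability as high as we wish, each $\vr_j(t_f)$ is as close as we wish to $\psi(R_j,\mathcal R)$. By Lemma~\ref{lem:finite}, this proves that (b) implies (a).

We use the following consequence of Gronwall's inequality.

\medskip
\noindent(C) \emph{Let $x(s)=x_0+\int_0^sb(x(s'),s')\,ds'+y(s)$, with $y$ continuous, have a solution on a compact time interval, inside an open set where $b$ is locally Lipschitz in $x$, uniformly in time. Perturb $x_0$, perturb $y$ in the uniform norm, and perturb $b$, among such fields, uniformly on a neighborhood of the trajectory. If the perturbations are small enough, the new solution exists on the same interval and is as close as we wish to $x$.}
\medskip

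\noindent The open set will always be the set of configurations with distinct positions.

\subsection{Sorting}

The first step is an elementary instance of the simultaneous control of finitely many points~\cite{agrachev}.

\begin{lemma}
\label{lem:sort}
Let $C_a\subset\R^d$ be finitely many disjoint compact convex sets, let $z_a$ be distinct points, and let $\rho,\delta>0$. Let $U\in C_c^\infty(\R^d\times(0,t))$. Let $\Omega$ be an event on which the solution under $U$ exists up to time $t$, with $\vr_j(t)\in C_{a_j}$ for $N$ distinct random indices $a_j$. Then there is $U'\in C_c^\infty(\R^d\times(0,t))$ such that, on $\Omega$ minus an event of probability at most $\delta$, the solution under $U'$ exists up to time $t$ and $|\vr_j(t)-z_{a_j}|<\rho$ for all $j$.
\end{lemma}

\textit{Proof.} We first construct $u\in C_c^\infty(\R^d\times(0,1))$ such that the time-one flow of $-\nabla u$ maps each $C_a$ into the open ball of radius $\rho$ around $z_a$. Choose $c_a\in C_a$. For $d\ge2$, the space of configurations of distinct labeled points is connected. Hence there are smooth paths $c_a(s)$ from $c_a$ to $z_a$, constant outside a compact subinterval of $(1/2,1)$, whose mutual distances exceed $4\rho'$ for some $0<\rho'<\rho$. Define
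\begin{equation}
u(\vr,s)=\frac{\alpha(s)}{2}\sum_a\chi_a(\vr)\,|\vr-c_a|^2-\sum_a\chi\big(\vr-c_a(s)\big)\,\dot c_a(s)\cdot\big(\vr-c_a(s)\big)\,.
\end{equation}
Here the cutoffs $\chi_a$ have disjoint compact supports and equal $1$ near $C_a$. The cutoff $\chi$ equals $1$ on the ball of radius $\rho'$ and vanishes outside the ball of radius $2\rho'$. The function $\alpha\ge0$ is a smooth bump supported in $(0,1/2)$.

By convexity, the first term contracts $C_a$ towards $c_a$ by the factor $\exp(-\int\alpha)$. For large $\int\alpha$, the image lies within $\rho'$ of $c_a$. The second term then translates this ball rigidly along $c_a(s)$.

Now take $\eta$ so small that $U$ vanishes on $[t-\eta,t]$, and let
\begin{equation}
U'(\vr,t')=U(\vr,t')+\eta^{-1}u\big(\vr,(t'-t+\eta)/\eta\big)\,.
\end{equation}
In the fast time $s=(t'-t+\eta)/\eta$, the particles obey
\begin{equation}
d\vr_j=-\nabla u(\vr_j,s)\,ds+\eta\sum_{k\ne j}\vf(\vr_j-\vr_k)\,ds+dY_j(t-\eta+\eta s)\,.
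\end{equation}
Fix an outcome in $\Omega$ and let $\eta\to0$. The initial condition $X(t-\eta)$ tends to the configuration reached at time $t$ under $U$, and the increments of $Y$ tend to zero uniformly. In the limit equation, all particles follow the same flow from distinct points, so they never meet. By (C), the conclusion holds for this outcome once $\eta$ is small. The probability of failure therefore tends to zero. \hfill$\square$

\medskip
We refer to an application of Lemma~\ref{lem:sort} as \emph{sorting} at time $t$. The construction has at most $M+3$ sorting steps, and $M$ is fixed. At each step we may thus discard an event of arbitrarily small probability. We work on $\Omega_0$. We also discard the event $\max_{j,t}|Y_j(t)|>H$, where $H$ is large.

\subsection{Recording}

Choose $\rho>0$ so small that the closed $3\rho$-neighborhoods $Q^+$ of the cubes $Q\in\mathcal Q$ are disjoint. They are compact and convex. Let $R_j^{(m)}$ denote the first $m+1$ entries of $R_j$.

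Choose $\tau_0\in(0,t_1)$ so small that, with high probability, the solution with $U=0$ exists up to $\tau_0$ and satisfies $|\vr_j(\tau_0)-\vr_j(0)|<\rho$ and $|Y_j(\tau_0)|<\rho$. Set $\tau_m=t_m$ for $m\ge1$. We claim that, for each $m\le M$, the following can be arranged: at time $\tau_m$, particle $j$ lies in a set indexed by $R_j^{(m)}$, taken from a deterministic family of disjoint compact convex sets. For $m=0$ this holds with the sets $Q^+$.

Assume the claim for $m-1$. Sort at time $\tau_{m-1}$, with accuracy $\rho$, to sites $z_a$ whose mutual distances are at least $\ell$. Then leave $U=0$ until $\tau_m$.

Since $\vf$ vanishes at infinity, we can choose $\ell$ so large that the total pair force on each particle is less than $\rho/t_f$ as long as all particles stay within $2H+2\rho$ of their sites. Under this bound on the force, a particle moves by less than $2H+\rho$. By continuity, the particles therefore remain within this distance during the whole flight. With $a=R_j^{(m-1)}$, it follows that
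\begin{equation}
\big|\vr_j(\tau_m)-z_a-[Y_j(t_m)-Y_j(t_{m-1})]\big|<3\rho\,.
\end{equation}
The three errors are the initial offset, the pair force and, for $m=1$, the increment $Y_j(\tau_0)$. Hence $\vr_j(\tau_m)\in z_a+Q^+$, where $Q$ is the next entry of $R_j$. For large $\ell$, the sets $z_a+Q^+$ are disjoint over all pairs $(a,Q)$. This proves the claim.

\subsection{Sharing}

This step is omitted if $N=1$. It uses a collision to process information, an idea that goes back to Ref.~\cite{fredkin}.

Let $\vf_0(y)=Ay/|y|^{n+2}$. Given distinct points $(y_a)_{a\in\mathcal A}$, a set $S\subset\mathcal A$ of size $N$, and $a\in S$, define
\begin{equation}
F_{a,S}=\sum_{b\in S\setminus\{a\}}\vf_0(y_a-y_b)\,.
\end{equation}
Let $S\ne S'$ both contain $a$. Then $F_{a,S}-F_{a,S'}$ is a real-analytic function on the connected space of configurations of distinct points. It is not identically zero, because it diverges as $y_b\to y_a$ for any $b$ in the symmetric difference of $S$ and $S'$. Its zero set thus has measure zero. We can therefore fix the $y_a$ so that all these differences are nonzero.

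Release $N$ particles from the points $(y_a)_{a\in S}$, under the pair force $\vf_0$ alone. At time $\sigma$, the particle that started from $y_a$ is at
\begin{equation}
y_{a,S}(\sigma)=y_a+\sigma F_{a,S}+O(\sigma^2)\,.
\end{equation}
Fix $\sigma>0$ so small that these solutions exist and that the finitely many points $y_{a,S}(\sigma)$ are all distinct. Surround them by disjoint closed balls $C_{a,S}$.

At time $t_M$, sort particle $j$ to the site $\varepsilon y_{R_j}$, with accuracy $\varepsilon^2$. Leave $U=0$ for a time $\varepsilon^{n+2}\sigma$, which is less than $t_f-t_M$ for small $\varepsilon$. In the variables $\xi_j=\vr_j/\varepsilon$ and $s=(t-t_M)/\varepsilon^{n+2}$,
\begin{equation}
d\xi_j=\sum_{k\ne j}\varepsilon^{n+1}\vf\big(\varepsilon(\xi_j-\xi_k)\big)\,ds+\varepsilon^{-1}dY_j(t_M+\varepsilon^{n+2}s)\,.
\end{equation}
By Eq.~\eqref{eq:core}, the rescaled force tends to $\vf_0$ locally uniformly away from the origin. The integral of the last term tends to zero in probability, uniformly for $s\le\sigma$: its Brownian part is of order $\varepsilon^{n/2}$ and its drift of order $\varepsilon^{n+1}$. The initial error is at most $\varepsilon$. By (C), for small $\varepsilon$ and with high probability, particle $j$ ends in $\varepsilon C_{R_j,\mathcal R}$.

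\subsection{Writing}

Particle $j$ now lies in one of a family of disjoint compact convex sets, indexed by $(R_j,\mathcal R)$. Sort the particles to sites $z_{a,S}$ that are far apart, and leave $U=0$ until $t_f$. As in the recording step, each particle stays within $2H+2\rho$ of its site, and these balls are disjoint if the sites are far enough apart. At time $t_f$, sort to distinct points chosen arbitrarily close to the values $\psi(a,S)$. This completes the proof of Theorem~\ref{th:main}.

\section{The speed limit}
\label{sec:speed}

The proof of Theorem~\ref{th:speed} is a Cram\'er-Rao argument in path space, in the manner of Bobrovsky and Zakai~\cite{bz}. Since $J_i<\infty$, the Riesz theorem gives a score $\Sigma_i\in L^2(P_i)$ such that
\begin{equation}
\E\,\partial_{\theta_1}g=-\E[g\,\Sigma_i]\,,\qquad\E\,\Sigma_i^2=J_i\,,
\end{equation}
for all test functions $g(X(0),\Theta(0))$ allowed in Eq.~\eqref{eq:fisher}. By Theorem~\ref{th:main}, $P_f$ is a garbling with some kernel $K$. For a test function $\varphi$, let $F=\int K(Z,dx)\,\varphi(x,\Theta_f)$. By Jensen's inequality, $\E F^2\le\int\varphi^2dP_f$.

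Let $\E_0$ be the expectation under which $Y/\sqrt2$ is a standard Brownian motion, independent of $(X(0),\Theta(\cdot))$. By Girsanov's theorem, $\E F=\E_0[FL]$, with
\begin{equation}
\label{eq:lik}
L=\prod_j\exp\left[\frac{\lambda_+}2\int_0^{t_f}\ve(\theta_j)\cdot dY_j-\frac{\lambda_+^2t_f}4\right].
\end{equation}
Replace $\theta_1(t)$ by $\theta_1(t)+\varepsilon h(t)$ in $FL$, where $h$ is smooth and deterministic. We compute the derivative of $\E_0[FL]$ at $\varepsilon=0$ in two ways. Differentiation under the expectation is allowed, since $L$ is smooth in $\varepsilon$ in every $L^p$.

Let $\ve^\perp=\partial_\theta\ve$, so that $\ve^\perp(\theta_1)\cdot dY_1=\sqrt2\,\ve^\perp(\theta_1)\cdot dW_1$. Direct differentiation gives
\begin{equation}
h(t_f)\int\partial_{\theta_1}\varphi\,dP_f+\frac{\lambda_+}{\sqrt2}\,\E\Big[F\int_0^{t_f}h\,\ve^\perp(\theta_1)\cdot dW_1\Big].
\end{equation}
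On the other hand, the replacement shifts $\theta_1(0)$ by $\varepsilon h(0)$ and $B_1$ by $\varepsilon(h-h(0))/\sqrt2$. For the first shift we use the score, with the test function $g=\E_0[FL\,|\,X(0),\Theta(0)]$. For the second we use the Cameron-Martin formula. The same derivative is then
\begin{equation}
-h(0)\,\E[F\Sigma_i]+\frac1{\sqrt2}\,\E\Big[F\int_0^{t_f}\dot h\,dB_1\Big].
\end{equation}
Equating the two expressions, we find $h(t_f)\int\partial_{\theta_1}\varphi\,dP_f=-\E[F\Sigma]$, where
\begin{equation}
\Sigma=h(0)\Sigma_i-\frac1{\sqrt2}\int_0^{t_f}\dot h\,dB_1+\frac{\lambda_+}{\sqrt2}\int_0^{t_f}h\,\ve^\perp(\theta_1)\cdot dW_1\,.
\end{equation}
The three terms are orthogonal. The Cauchy-Schwarz inequality yields
\begin{equation}
h(t_f)^2J_f\le h(0)^2J_i+\frac12\int_0^{t_f}\big(\dot h^2+\lambda_+^2h^2\big)\,dt\,.
\end{equation}
Take $h(t)=\cosh(\lambda_+t)+(2J_i/\lambda_+)\sinh(\lambda_+t)$. Then $\ddot h=\lambda_+^2h$, $h(0)=1$ and $\dot h(0)=2J_i$, so the right-hand side equals $h(t_f)\dot h(t_f)/2$. This is Eq.~\eqref{eq:riccati}. Equation~\eqref{eq:lower} follows from the addition formula for $\tanh$.

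\section{Harmonic steady states}
\label{sec:harm}

Identify $\R^2$ with $\mathbb C$. Solving the linear equation for $\vr$, and using the reversibility of the orientation process, we see that $P_{\kappa,\lambda}$ is the law of $(\vr,\vartheta(0))$, where
\begin{equation}
\label{eq:rep}
\vr=\lambda\int_0^\infty e^{-\kappa\sigma}e^{i\vartheta(\sigma)}\,d\sigma+\frac{\zeta}{\sqrt\kappa}\,.
\end{equation}
Here $\vartheta$ is a Brownian motion on the circle, with variance $2\sigma$ and uniform starting point. The vector $\zeta$ is an independent standard Gaussian.

\subsection{Bounds on the Fisher information}

Let $z=\vr\,e^{-i\theta}$. It\^o's formula and stationarity give
\begin{equation}
\langle z\rangle=\frac{\lambda}{\kappa+1}\,,\qquad
\langle z^2\rangle=\frac{\lambda^2}{(\kappa+1)(\kappa+2)}\,,\qquad
\langle|z|^2\rangle=\frac2\kappa+\frac{\lambda^2}{\kappa(\kappa+1)}\,.
\end{equation}
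Take $\varphi=\mathrm{Im}\,z$ in Eq.~\eqref{eq:fisher}, with a cutoff in $|\vr|$ that is then removed. We have $\partial_\theta\varphi=-\mathrm{Re}\,z$ and
\begin{equation}
\langle\varphi^2\rangle=\frac{\langle|z|^2\rangle-\langle z^2\rangle}{2}=\frac1\kappa+\frac{\lambda^2}{\kappa(\kappa+1)(\kappa+2)}\,.
\end{equation}
This gives the lower bound in Eq.~\eqref{eq:Jbounds}.

For the upper bound, write Eq.~\eqref{eq:rep} as $\vr=e^{i\theta}\Xi+\zeta/\sqrt\kappa$, with $\Xi$ independent of $(\theta,\zeta)$. Given $\Xi$, this is a Gaussian family in $\theta$, with Fisher information $\kappa|\Xi|^2$. Averaging over $\Xi$ and using the Cauchy-Schwarz inequality, we get $J\le\kappa\langle|\Xi|^2\rangle=\lambda^2/(\kappa+1)$.

\subsection{Compressing the infinite past}

We prove the first part of Theorem~\ref{th:harmonic}, writing $\kappa=\kappa_f$. We need a $C^1$ function $w$ on $[0,t^\star]$, decreasing from $1$ to $0$, such that
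\begin{equation}
\label{eq:w}
-\dot w\ge\kappa w\,,\qquad\int_0^{t^\star}\dot w^2\,ds=\frac{q\kappa}2\,.
\end{equation}
For $q\ge2$, take $w=1-s/t^\star$. For $1<q<2$, take $w=e^{-\kappa s}$ until it reaches the value $\sqrt{q-1}$, and continue along the tangent line, which vanishes a time $1/\kappa$ later. In the second case the integral equals $\kappa(2-q)/2+\kappa(q-1)$. In both cases Eq.~\eqref{eq:w} holds, with $t^\star$ given by Eq.~\eqref{eq:upper}.

Define $\sigma(s)=-\kappa^{-1}\ln w(s)$. It maps $[0,t^\star)$ onto $[0,\infty)$, and $\dot\sigma\ge1$. The observer generates a continuous centered Gaussian process $\beta(s)$, independent of everything else, with independent increments and variance $2[\sigma(s)-s]$.

Since $\theta(0)$ is uniform, $\theta(t_f-s)$ is a Brownian motion in $s$ that starts from the uniform angle $\theta(t_f)$. Hence
\begin{equation}
\vartheta(\sigma(s))=\theta(t_f-s)+\beta(s)
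\end{equation}
defines, for all $\sigma\ge0$, a Brownian motion on the circle with variance $2\sigma$ and $\vartheta(0)=\theta(t_f)$. With the reversed record $\widehat Y(s)=Y(t_f)-Y(t_f-s)$, the observer outputs
\begin{equation}
X'=-\frac{\lambda_f}{\kappa\lambda_+}\int_0^{t^\star}\dot w(s)\,e^{i\beta(s)}\,d\widehat Y(s)\,.
\end{equation}
Given the paths $\theta$ and $\beta$, this is an isotropic Gaussian vector. Its mean is
\begin{equation}
-\frac{\lambda_f}{\kappa}\int_0^{t^\star}\dot w(s)\,e^{i\vartheta(\sigma(s))}\,ds=\lambda_f\int_0^\infty e^{-\kappa\sigma}e^{i\vartheta(\sigma)}\,d\sigma\,.
\end{equation}
Its variance per component is $2(q\kappa^2)^{-1}\int\dot w^2ds=1/\kappa$. By Eq.~\eqref{eq:rep}, the law of $(X',\theta(t_f))$ is exactly $P_{\kappa,\lambda_f}$. Theorem~\ref{th:main} now applies.

\subsection{Raising and lowering the activity}

Let $0\le\lambda'<\lambda$ and $(\vr,\theta)\sim P_{\kappa,\lambda}$. With a new standard Gaussian vector $\zeta'$, set
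\begin{equation}
\label{eq:degrade}
\vr'=\frac{\lambda'}{\lambda}\,\vr+\sqrt{\frac{1-(\lambda'/\lambda)^2}{\kappa}}\;\zeta'\,.
\end{equation}
By Eq.~\eqref{eq:rep}, $(\vr',\theta)\sim P_{\kappa,\lambda'}$.

If $\lambda_f<\lambda_i$, the observer applies this map to $\vr(0)$. It then uses the record to run the dynamics with parameters $(\kappa,\lambda_f)$, as in Section~\ref{sec:nec}. Thus $P_f$ is a garbling for every $t_f>0$, and $t_f^{min}=0$. The case $\lambda_f=\lambda_i$ is trivial.

If $\lambda_f>\lambda_i$, apply Eq.~\eqref{eq:degrade} with $\lambda=\lambda_f$ and $\lambda'=\lambda_i$. The score of $P_i$ is then $\E[\Sigma_f(\vr,\theta)\,|\,\vr',\theta]$, where $\Sigma_f$ is the score of $P_f$. Hence $J_i\le J_f<\infty$, with equality only if $\Sigma_f$ is a function of $(\vr',\theta)$.

Given $\theta$, the pair $(\vr,\vr')$ has a positive density. Equality would therefore force $\Sigma_f$ to depend on $\theta$ alone. As $\theta$ is uniform, $\Sigma_f$ would vanish, contradicting Eq.~\eqref{eq:Jbounds}. So $J_i<J_f$. The right-hand side of Eq.~\eqref{eq:riccati} tends to $J_i$ as $t_f\to0$, and therefore $t_f^{min}>0$.

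\section{Many-body steady states}
\label{sec:many}

We prove Theorem~\ref{th:many}, denoting by $\|\cdot\|$ the total variation distance. In a steady state the orientations are independent and uniform, since this is the only invariant law of Brownian motion on the torus. Consequently, $(Y,\Theta(\cdot))$ has the same law whether we start from $P_i$ or from $P_f$.

Start from $P_f$ and realize its stationary dynamics as in Section~\ref{sec:nec}. Then $X(t_f)$ is a function of $X(0)$, $Y$ and independent noise, and $(X(t_f),\Theta_f)\sim P_f$. Let $K(Y,\cdot)$ be the conditional law of $X(t_f)$ given $Y$. Applied to the record that starts from $P_i$, this kernel defines a state $P'$, which is reachable by Theorem~\ref{th:main}. We have
\begin{equation}
\begin{aligned}
\|P'-P_f\|&\le\E\big\|\Law(\Theta_f|Y,X(t_f))-\Law(\Theta_f|Y)\big\|\\
&\le\E\big\|\Law(\Theta_f|Y,\Theta(0))-\Law(\Theta_f|Y)\big\|\\
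&\le N\,\E\big\|\Law(\theta_1(t_f)|Y_1,\theta_1(0))-\Law(\theta_1(t_f)|Y_1)\big\|\,.
\end{aligned}
\end{equation}
The second line follows by convexity, since $X(t_f)$ and $\Theta_f$ are conditionally independent given $(Y,\Theta(0))$. The third holds because both laws in the second line are products over the particles.

It remains to show that the last expectation is at most $e^{-c\lfloor t_f\rfloor}$. Exponential forgetting of such filters is classical~\cite{az}. We include a proof of the averaged form needed here, dropping the particle index.

Given $Y$, the sequence $\theta(0),\theta(1),\dots,\theta(\lfloor t_f\rfloor),\theta(t_f)$ is a Markov chain. On the window $[k-1,k]$, its transition density from $a$ to $b$ is proportional to $\Gamma_k(a,b)V_k(b)$. Here $V_k(b)$ is the likelihood of the record after time $k$, given $\theta(k)=b$. By Eq.~\eqref{eq:lik},
\begin{equation}
\Gamma_k(a,b)=p_1(a,b)\,e^{-\lambda_+^2/4}\,\E_{a\to b}\big[e^{\lambda_+I/2}\big]\,,\qquad I=\int_0^1\ve(\theta(t))\cdot dy(t)\,.
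\end{equation}
In this formula $p_t$ is the heat kernel of the circle, $\E_{a\to b}$ is the expectation over the Brownian bridge, and $y(t)=Y(k-1+t)-Y(k-1)$.

Call the window \emph{good} if $|W(t)-W(k-1)|\le1$ throughout it. The windows are good independently, with a probability $p>0$. On a good window, $|y|\le H_0=\lambda_++\sqrt2$. We claim that then $C^{-1}\le\Gamma_k\le C$ almost everywhere, for some $C$ depending only on $\lambda_+$.

Split $I=I_1+I_2$ at $t=1/2$. For an unconditioned Brownian motion $\theta$, integration by parts gives
\begin{equation}
I_1=y(\tfrac12)\cdot\ve(\theta(\tfrac12))+\int_0^{1/2}y\cdot\ve\,dt-\sqrt2\int_0^{1/2}y\cdot\ve^\perp\,dB\,.
\end{equation}
The first two terms are bounded by $3H_0/2$ in total. The last is a martingale with quadratic variation at most $H_0^2$. So $\E e^{\pm\lambda_+I_1}$ is bounded in terms of $\lambda_+$.

On $[0,1/2]$, the bridge has the bounded density $p_{1/2}(\theta(1/2),b)/p_1(a,b)$ with respect to the unconditioned motion. A bound of the same kind therefore holds for the bridge. By time reversal, it also holds for $I_2$, with $2H_0$ in place of $H_0$. The Cauchy-Schwarz inequality then bounds $\E_{a\to b}e^{\pm\lambda_+I/2}$ from above. Since $\E_{a\to b}e^{\lambda_+I/2}\ge1/\E_{a\to b}e^{-\lambda_+I/2}$, and $p_1$ is bounded above and below, the claim follows.

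On a good window, the transition density is thus at least $C^{-2}V_k(b)/\int V_k$, which does not depend on $a$. By Doeblin's argument, each good window reduces the distance between two laws of the chain by a factor $1-C^{-2}$ or better. The other steps do not increase it. The expectation to be estimated is therefore at most $(1-pC^{-2})^{\lfloor t_f\rfloor}$. This proves the theorem, with $c=-\ln(1-pC^{-2})$.

\section{Active Ornstein-Uhlenbeck Particles}
\label{sec:aoup}

A harmonic steady state of an AOUP is a centered Gaussian with independent Cartesian components. For each component,
\begin{equation}
\langle\theta^2\rangle=1\,,\qquad\langle r\theta\rangle=\frac{\lambda}{\kappa+1}\,,\qquad\langle r^2\rangle=\frac{\kappa+1+\lambda^2}{\kappa(\kappa+1)}\,.
\end{equation}
These give Eq.~\eqref{eq:v}. The variance $v$ is strictly decreasing in $\lambda$. At $\lambda=\lambda_+$ it has a unique minimum in $\kappa$, equal to $v_+$ and attained at $\kappa=\omega$.

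By the Kalman-Bucy theorem~\cite{kb}, the law of $\theta(t)$ given the record up to time $t$ is Gaussian. Its mean $m(t)$ is linear in the record, and its variance per component solves
\begin{equation}
\label{eq:kb}
\dot v=2-2v-\frac{\lambda_+^2}{2}v^2=-\frac{\lambda_+^2}2(v-v_+)(v-v_-)\,,\qquad v(0)=v_i\,.
\end{equation}

We claim that $P_f$ is a garbling if and only if $v(t_f)\le v_f$. The condition is necessary, since no function of $X'$ can estimate $\theta(t_f)$ with a smaller mean square error than $m(t_f)$.

Conversely, suppose that it holds. If $v_f<1$, adding independent Gaussian noise to $m(t_f)$ raises the conditional variance of $\theta(t_f)$ to exactly $v_f$. Multiplying by a positive constant then adjusts $\langle r^2\rangle$. These two numbers, together with the sign of $\langle r\theta\rangle$, determine the Gaussian state. If $v_f=1$, the observer outputs an independent Gaussian vector.

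Since $v_i\ge v_+$, the solution of Eq.~\eqref{eq:kb} is nonincreasing and tends to $v_+$. Hence $t_f^{min}=0$ if $v_f\ge v_i$. Otherwise, using $\lambda_+^2(v_+-v_-)/2=2\omega$, integration of Eq.~\eqref{eq:kb} from $v_i$ to $v_f$ gives Eq.~\eqref{eq:aoup}, which is infinite when $v_f=v_+$. This proves Theorem~\ref{th:aoup}.

\end{document}
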